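# The entropy of the inputs determines the filter size needed for harmless interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Small convolutional filters make it more costly to interpolate noisy labels. We ask how small a filter can be before interpolation becomes inconsistent, and how the answer depends on the inputs. We study $n=d^\ell$ samples of length $d$ from a binary Markov source with entropy rate $h$, and convolutional kernels with Laplace, Matérn or similar nonlinearities. The critical filter size is $\log(n/d)/h$. Above it, the minimum-norm interpolator is consistent. Below it, the risk is of constant order, and its local average over the sample size converges to $\sigma^2(T-1)$. Here $T$ is the temperature to which the source must be heated to have $n/d$ typical patches. This phase ends at a second explicit threshold, below which no function with the given filter size can fit a positive fraction of the noise. We also show that no other nonlinearity has smaller accumulated variance, to leading order.

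## 1 Introduction

An estimator that fits noisy labels exactly may still predict well, provided it has enough room to hide the noise. Structural constraints reduce this room. Aerni et al. (2023) made this precise for convolutional kernels on uniformly random binary inputs. For filter sizes that grow as a power of the dimension, they showed that small filters can give the interpolator a worse rate than ridge regression. Outside isolated peaks, however, the variance in their setting still tends to zero.

Uniform inputs are white noise, whereas convolutions are used on predictable signals. A filter of size $q$ can distinguish $2^q$ patches, but a source with entropy rate $h$ typically shows it only about $e^{qh}$ of them. The same filter should therefore be a stronger inductive bias on more predictable data. This suggests a question: *how small can the filter be before interpolation becomes inconsistent, and how does the answer depend on the inputs?*

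We answer this for Markov sources at a constant noise level.

- We prove that the threshold for consistent interpolation is $q=\log(n/d)/h$ (Theorem 1a, b).
- We compute the exact locally averaged risk below the threshold. Within the class we consider, it does not depend on the nonlinearity (Theorem 1b).
- We find the filter size at which interpolation becomes impossible for every algorithm, and show that kernel interpolation succeeds down to that size (Theorem 1b, c).
- We prove a lower bound on the accumulated variance for every nonlinearity. It is given by the error exponent of lossless source coding, and it is attained (Theorem 2).

In particular, counting parameters is misleading on predictable inputs. A model can have polynomially more parameters than samples and still overfit by a constant amount, or fail to interpolate at all.

## 2 Related work

**Convolutional kernels.** Misiakiewicz and Mei (2022) diagonalize these kernels on the uniform hypercube. Aerni et al. (2023), the closest work, obtain matching bias and variance rates there. Both papers work in regimes where the learned polynomials have bounded degree, and Aerni et al. name input distributions beyond hypercontractivity as an open direction. Favero et al. (2021) study learning curves for fixed patch sizes. In our regime the pixels are dependent, the eigenfunctions are not explicit, and degrees proportional to $q$ matter.

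**Precise risk of kernel regression.** Deterministic equivalents are known for features with independent or convexly concentrated coordinates (Cheng and Montanari, 2024; Cheng, 2026), and under hypercontractivity-type conditions on the leading eigenfunctions (Misiakiewicz and Saeed, 2024). Recent results treat spherical, product and anisotropic models (Lu et al., 2026; Zhou et al., 2026; Rizzi et al., 2026). To our knowledge, none of them covers the present setting or determines its spectrum.

**Tempered overfitting.** Using a Gaussian design heuristic, Mallinar et al. (2022) predict excess risk $\sigma^2(\alpha-1)$ for eigenvalues $j^{-\alpha}$. For actual kernels, Rakhlin and Zhai (2019) prove inconsistency in fixed dimension, and Barzilai and Shamir (2024) prove nearly tempered upper bounds. Our constant agrees with the heuristic and is proved without a universality assumption. Here the power law comes from the rare patches of the source, and the smoothness of the kernel does not affect its exponent.

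## 3 Theoretical results

### 3.1 Setting

An input $x\in\{-1,1\}^d$ consists of $d$ consecutive symbols $[x]_1,\dots,[x]_d$ of a fixed stationary Markov chain of order $r\ge1$ with positive transition probabilities. We observe i.i.d. inputs $x_i$ with labels $y_i=f^\star(x_i)+\epsilon_i$. The noise is independent $\mathcal N(0,\sigma^2)$ with fixed $\sigma>0$, and $f^\star(x)=[x]_1\cdots[x]_{L^*}$ with fixed $L^*$.

Let $x_{(k)}$ be the cyclic patch of length $q$ starting at position $k$. The convolutional kernel is

$$\mathcal K(x,x')=\frac1d\sum_{k=1}^d\kappa\Big(\frac{\langle x_{(k)},x'_{(k)}\rangle}{q}\Big).$$

Every function in its RKHS $\mathcal H$ is *$q$-local*, meaning that it has the form $\sum_kg_k(x_{(k)})$.

**Assumption 1 (Finite smoothness).** For some $\nu>0$, we have $\kappa(t)=\sum_{j\ge0}a_jt^j$ with $a_j\asymp(1+j)^{-1-\nu}$.

The Matérn kernel of smoothness $\nu$ satisfies this, since it is a multiple of $\int_0^\infty e^{-s(1-t)-c/s}s^{-1-\nu}\,ds$. The Laplace kernel is the case $\nu=1/2$.

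The ridge estimator $\hat f_\lambda$ minimizes $\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2$. We write $\hat f^{(m)}_0$ for the minimum-norm interpolator of the first $m$ samples, and say that it *exists* if their kernel matrix is invertible. Conditionally on the training inputs,

$$\mathrm{Risk}(\hat f)=\mathbb E_{x,\epsilon}(\hat f(x)-f^\star(x))^2=\mathrm{Bias}^2(\hat f)+\mathrm{Variance}(\hat f).$$

Logarithms are natural. We fix $\ell>1$ and $\beta>0$, and let $d\to\infty$ with

$$n=d^{\ell+o(1)},\qquad q=(\beta+o(1))\log d,\qquad R:=\lim\frac{\log(n/d)}q=\frac{\ell-1}\beta .$$

**Heating the source.** Let $p(u)$ be the stationary probability of a word $u$, and put

$$\Lambda(\theta)=\lim_{q\to\infty}\frac1q\log\sum_{u\in\{-1,1\}^q}p(u)^\theta,\qquad H(\theta)=\Lambda(\theta)-\theta\Lambda'(\theta).$$

Then $H(\theta)$ is the entropy rate of the law proportional to $p^\theta$, which is the source at temperature $1/\theta$. In particular, $H(1)=h$ and $H(0)=\log2$. Unless the source is uniform, $h<\log 2$ and $\Lambda''>0$, so $H$ is strictly decreasing on $[0,1]$. For $h\le R<\log2$, define $T(R)\ge1$ and $E(R)$ by

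$$H(1/T(R))=R,\qquad E(R)=\int_h^R(T(R')-1)\,dR'.$$

The function $E$ is convex and extends continuously to $\log 2$. It is the error exponent of lossless block coding at rate $R$ (Davisson et al., 1981). Finally, let $R_0$ be the largest $R'\in[h,\log2]$ with $(\ell-1)E(R')\le R'$, and set

$$\beta^*=\frac{\ell-1}h,\qquad \beta_0=\frac{\ell-1}{R_0}.$$

For the uniform source we take $R_0=\log2$. For every other source, $\beta_0<\beta^*$.

### 3.2 Main result

**Theorem 1 (Three phases).** *Under Assumption 1, the following hold.*

*(a) If $\beta>\beta^*$, then $\hat f_0^{(n)}$ exists with probability tending to one, and $\mathrm{Risk}(\hat f_0^{(n)})\to0$ in probability.*

*(b) If $\beta_0<\beta<\beta^*$, then $\hat f_0^{(n)}$ exists with probability tending to one, and its risk is bounded away from $0$ and $\infty$ in probability. Moreover, for all integers $M\to\infty$ with $M=d^{o(1)}$,*

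$$\frac1{\log M}\sum_{n<m\le Mn}\frac{\mathrm{Risk}(\hat f_0^{(m)})}m\;\longrightarrow\;\sigma^2\,(T(R)-1)\quad\text{in probability.}$$

*(c) If $\beta<\beta_0$, then*

$$\min_{f\ q\text{-local}}\ \frac1n\sum_{i\le n}(f(x_i)-y_i)^2\longrightarrow\sigma^2\quad\text{in probability.}$$

*In all three cases, $\mathbb E\,\mathrm{Risk}(\hat f_\lambda)\to0$ for $\lambda=\log d$.*

**Phase transitions as a function of $\beta$.** As $\beta$ falls below $\beta^*$, the averaged risk rises continuously from zero. Ridge regression stays consistent, so this risk is due entirely to interpolation. The window $M$ may grow arbitrarily slowly. The middle phase is empty exactly for the uniform source.

For example, suppose that each pixel differs from the previous one with probability $a<1/2$. Let $b\in(a,1/2)$ have binary entropy $R$. Then

$$T(R)=\frac{\log((1-a)/a)}{\log((1-b)/b)},\qquad E(R)=\mathrm{KL}(b\,\|\,a).$$

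For $a=0.1$ and $\ell=3$, we get $\beta_0\approx2.95$ and $\beta^*\approx6.15$. The averaged risk equals $\sigma^2$ at $\beta\approx3.56$. On uniform inputs, every $\beta>2.89$ gives consistency.

One might hope to avoid the middle phase with a better nonlinearity. The next theorem shows that the total cost along the learning curve cannot be reduced. Put $m_0=\lceil d/\log^2d\rceil$.

**Theorem 2 (Arbitrary nonlinearities).** *Let $\beta_0<\beta<\beta^*$. Let $\kappa$, which may depend on $d$, be any function for which $\kappa(\langle u,v\rangle/q)$ is a nonconstant positive semidefinite kernel on $\{-1,1\}^q$. With probability tending to one,*

$$\sum_{m_0<m\le n}\frac{\mathrm{Variance}(\hat f_0^{(m)})}m\ \ge\ \sigma^2q\,(E(R)-o(1)),$$

*where the sum runs over the $m$ for which the interpolator exists. Under Assumption 1, equality holds up to $o(q)$.*

Since $\log(n/m_0)=(R+o(1))q$, every nonlinearity has variance at least $\sigma^2(E(R)/R-o(1))$ at some sample size in $(m_0,n]$.

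## 4 Proof of the main result

Section 4.1 reduces the variance to the tail of the kernel's spectrum. Section 4.2 determines this tail from the source.

**Notation.** We identify $\kappa$ with its $2^q\times2^q$ matrix and expand it in characters as $\kappa=\sum_Bc_B\chi_B\chi_B^\top$, where $\chi_B(u)=\prod_{j\in B}u_j$ and $c_B\ge0$. Rescaling does not change the interpolator, so we normalize $\sum_{B\ne\emptyset}c_B=1$. Under Assumption 1, this divides $\kappa$ by a number between $a_1$ and $\kappa(1)$.

Let $\varphi$ be a feature map of $\kappa$. The normalization gives $\|\varphi(u)-\varphi(v)\|\le2$. Put

$$\phi(x)=d^{-1/2}(\varphi(x_{(k)}))_{k\le d}\in\mathbb R^{d2^q},\qquad\phi_i=\phi(x_i),\qquad\Sigma=\mathbb E\,\phi\phi^\top.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $Q_m$ project onto the orthogonal complement of $\phi_1,\dots,\phi_m$. Define

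$$t_m=\sum_{j>m}\lambda_j,\qquad s_m=\operatorname{tr}(Q_m\Sigma),\qquad V_m=\mathrm{Variance}(\hat f_0^{(m)})/\sigma^2 .$$

The number $t_m$ is the least mean squared distance from $\phi(x)$ to a subspace of dimension at most $m$. Hence $t_m\le s_m\le4$ for $m\ge1$. We also set

$$N=d^{\ell+1},\qquad\zeta=\frac{\log^4d}d,\qquad\eta=\log^{-3}d,\qquad s_*=\zeta/\eta^2=d^{-1+o(1)}.$$

Constants $c,C>0$ do not depend on $d$, which is taken large. An event is *overwhelming* if its probability is at least $1-e^{-c\log^2d}$. Polynomially many such events hold simultaneously with overwhelming probability.

### 4.1 Variance bounds from the spectral tail

**Proposition 1.** *Let $\kappa$ be as in Theorem 2. With overwhelming probability, $s_{m-1}-s_m\le\zeta$ for all $m\in[m_0,N]$, and:*

*(i) If $m_0\le m_1\le m_2\le N$ and $s_{m_2}\ge s_*$, then $\hat f_0^{(m)}$ exists for $m\le m_2$, and*

$$\sum_{m_1<m\le m_2}\frac{V_m}m=\log\frac{s_{m_1}}{s_{m_2}}+O\Big(\frac1{\log d}\Big).$$

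*(ii) If $m\in[m_0,N]$, $s_m\ge s_*$ and $j\le m/2$, then $s_m\le(1-j/m-2\eta)^{-2}t_j$.*

*If $t_n\ge s_*$, the following also hold.*

*(iii) There is an overwhelming event $\mathcal A_n$ such that, for $j\le n/5$ and $\rho=(1-3j/n-2\eta)^{-2}t_j/t_n$,*

$$\mathbb E[V_n1_{\mathcal A_n}]\le3\rho(\rho-1)+o(1).$$

*(iv) If $j\le N$ and $t_j\le t_n/16$, then $\mathbb P(V_n<\delta n/(4j))\le\delta+o(1)$ for every $\delta>0$.*

The proof is in Appendix B. In the Gaussian design formulas, an analogue of (i) follows by differentiating the fixed-point equation for the effective ridge. Here we argue directly, using that a single patch has little influence on $\phi(x)$.

### 4.2 Proof of Theorem 1

**Step 1: The spectral tail.** We first need a Bahadur–Rao-type estimate for the source. Put $S(u)=-\log p(u)$. For $R'\in(h,\log2)$, let $\theta=1/T(R')$ and $\alpha=-\Lambda'(\theta)$, and define

$$U(R')=\{u\in\{-1,1\}^q:S(u)\le q\alpha\},\qquad\varepsilon(R')=q^{-1/2}e^{-qE(R')}.$$

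**Lemma 1 (Frequent patches).** *Let $R\in(h,\log2)$. Uniformly for $R'$ near $R$ and $z\ge0$,*

$$|U(R')|\asymp q^{-1/2}e^{qR'},\qquad p(U(R')^c)\asymp\varepsilon(R'),\qquad p(S>q\alpha+z)\le C\varepsilon(R')e^{-cz}.$$

The next two lemmas use Assumption 1 and are the core of the argument.

**Lemma 2 (Flat tail).** *If $R<h$, then $t_n\ge cq^{-\nu}$, and $t_{\lceil\delta n\rceil}/t_n\to1$ for every $\delta\in(0,1)$.*

**Lemma 3 (Power-law tail).** *Let $R\in(h,\log2)$ and $R_m=q^{-1}\log(m\sqrt q/d)$. Uniformly over $m$ with $R_m$ near $R$,*

$$t_m\asymp(q\log q)^{-\nu}\,\varepsilon(R_m).$$

Lemma 1 is proved in Appendix A, and Lemmas 2 and 3 in Appendix C.

**Step 2: Bias and ridge regression.** Since $\kappa\succeq cq^{-L^*}\chi_B\chi_B^\top$ for $B=\{1,\dots,L^*\}$, we have $\|f^\star\|_{\mathcal H}^2\le Cdq^{L^*}$.

Fix $m\in[n,N]$ and put $\tau=\log^2d/m$. The matrices

$$X_i=(\Sigma+\tau I)^{-1/2}(\phi_i\phi_i^\top+\tau I)(\Sigma+\tau I)^{-1/2}$$

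are independent and positive semidefinite, with mean $I$ and norm at most $b=1+\kappa(1)/\tau$. By the matrix Chernoff bound (Tropp, 2012), $\sum_{i\le m}X_i\succeq mI/2$ fails with probability at most $d2^qe^{-m/(8b)}$. So, with overwhelming probability,

$$\Sigma\preceq\frac2m\sum_{i\le m}\phi_i\phi_i^\top+\tau I,$$

and hence $\|Q_m\Sigma Q_m\|\le\tau$. It follows that $\mathrm{Bias}^2(\hat f_0^{(m)})\le\tau\|f^\star\|^2_{\mathcal H}\to0$, uniformly in $m\in[n,N]$.

For ridge regression we use the usual leave-one-out argument (see Zhang, 2003). With $n+1$ samples, each leave-one-out residual is at most $1+\kappa(1)/\lambda$ times the training residual in absolute value. Comparing the objective with its value at $f^\star$ gives

$$\sigma^2+\mathbb E\,\mathrm{Risk}(\hat f_\lambda)\le\Big(1+\frac{\kappa(1)}\lambda\Big)^2\Big(\sigma^2+\frac{\lambda\|f^\star\|^2_{\mathcal H}}{n+1}\Big).$$

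The right side tends to $\sigma^2$ for $\lambda\asymp\log d$.

**Step 3: Completing the proof.**

*(a)* Here $R<h$, and Lemma 2 gives $t_n\ge s_*$. Apply Proposition 1(iii) with $j=\lceil\delta n\rceil$ for small $\delta$. Then $\rho\to(1-3\delta)^{-2}$. Letting $\delta\to0$ shows that $V_n\to0$ in probability.

*(b)* Here $h<R<R_0$. Since $E(R)/R$ is strictly increasing, $\beta E(R)<1$. For $m,m'=nd^{o(1)}$, Lemma 3 gives $t_m=d^{-\beta E(R)+o(1)}\ge s_*$. As $E'=T-1$, it also gives

$$\log\frac{t_m}{t_{m'}}=(T(R)-1+o(1))\log\frac{m'}m+O(1).\tag{1}$$

Thus $t_{\lfloor n/5\rfloor}\le Ct_n$, and $t_{M_0n}\le t_n/16$ for a large constant $M_0$. Parts (iii) and (iv) now bound $V_n$ from above and below in probability.

Part (ii) and (1) give $s_m\asymp t_m$. By part (i),

$$\sum_{n<m\le Mn}\frac{V_m}m=(T(R)-1+o(1))\log M+O(1).$$

Together with Step 2, this proves (b).

*(c)* Here $R>R_0$. We choose a set $U$ of patches with $d|U|=o(n)$ and $d\,p(U^c)\to0$. If $R>\log2$, take all patches. Otherwise $\beta E(R)>1$, and we take $U=U(R')$ for some $R'\in(h,R)$ with $\beta E(R')>1$.

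Every patch has law at most $Cp$ (Appendix A). So the expected number of samples containing a patch outside $U$ is $o(n)$. On the other samples, the $q$-local functions span a space of dimension at most $d|U|$.

The vectors $(f(x_i))_{i\le n}$ with $q$-local $f$ therefore form a subspace of dimension $o(n)$, in probability. It contains the vector of $f^\star$ and is independent of the noise. Its squared distance from the label vector is thus $(1+o(1))n\sigma^2$. ∎

### 4.3 Proof of Theorem 2

By (2) in Appendix A, $s_{m_0}\ge t_{m_0}\ge c-Cm_0q/d\ge c/2$.

Choose $R'=R-o(1)$ with $d|U(R')|\le n/2$. Consider the subspace that uses $\operatorname{span}\varphi(U(R'))$ at each position. Since $\varphi$ has diameter at most 2,

$$t_{\lfloor n/2\rfloor}\le Cp(U(R')^c)=e^{-qE(R)+o(q)}.$$

Let $m_2$ be the largest $m\le n$ with $s_m\ge s_*$. If $m_2=n$, then Proposition 1(ii) gives $s_{m_2}\le5t_{\lfloor n/2\rfloor}$. Otherwise $s_{m_2}\le s_*+\zeta\le e^{-qE(R)}$, because $\beta E(R)<1$. In both cases, part (i) with $m_1=m_0$ gives the lower bound.

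Under Assumption 1, Lemma 3 gives $s_n\ge t_n=e^{-qE(R)+o(q)}$. Then $m_2=n$, and part (i) gives the matching upper bound. ∎

## 5 Summary and outlook

The strength of a filter as an inductive bias depends on the data. Interpolation is consistent when the typical patches, counted over all positions, outnumber the samples. Otherwise rare patches govern the relevant part of the spectrum, and the price is $\sigma^2(T-1)$. Interpolation fails altogether once there are too few patches, or once the required ones are so rare that most inputs contain none.

We have not treated the boundary cases $\beta\in\{\beta_0,\beta^*\}$. In the middle phase, we determine the order of the risk at each sample size, but its exact value only after averaging. When the values of $\log p(u)$ lie on a lattice, we expect persistent oscillations. The case of two-dimensional random fields also remains open.

## A Markov sources

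### A.1 Elementary facts

Positivity of the transition probabilities gives a constant $C_0$ such that, for all words $u,v$,

$$|S(uv)-S(u)-S(v)|\le C_0,\qquad S(u)\le C_0|u|.$$

It also implies that each of the $q-1$ patches that wrap around has law at most $Cp$. Likewise, given all other pixels, a pixel takes either value with probability at least $c$.

Functions of two non-wrapping patches separated by $j$ pixels have correlation at most $Ce^{-cj}$. Treating the wrapping patches by Cauchy–Schwarz, we obtain

$$\operatorname{Var}\Big(\sum_kg_k(x_{(k)})\Big)\le Cq\sum_k\|g_k\|^2_{L^2(p)}.$$

Apply this to the centered features, and use $\operatorname{Var}\chi_B(x_{(k)})\ge c$ for $B\ne\emptyset$. This gives

$$\|\operatorname{Cov}\phi\|\le Cq/d,\qquad\operatorname{tr}\operatorname{Cov}\phi\ge c.\tag{2}$$

More generally, let $G$ be a positive semidefinite matrix on patches. Put $P=\operatorname{diag}(p)$ and $\bar G=P^{1/2}GP^{1/2}$. Let $\lambda_j(G)$ be the eigenvalues of the integral operator with kernel $\frac1d\sum_kG(x_{(k)},x'_{(k)})$. This operator is linear and monotone in $G$, and its rank is at most $d\operatorname{rank}G$. Moreover,

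$$\tfrac12\operatorname{tr}\bar G\le\sum_j\lambda_j(G)\le C\operatorname{tr}\bar G,\qquad\lambda_1(G)\le C\|\bar G\|,\qquad\lambda_2(G)\le\frac{Cq}d\|\bar G\|.\tag{3}$$

The bound on $\lambda_1$ is Cauchy–Schwarz. The bound on $\lambda_2$ follows from the variance inequality, since the second moment and the covariance differ by rank one.

### A.2 Proof of Lemma 1

We use the quasi-powers method (Hwang, 1998). Let $Z_q(z)=\sum_up(u)^z$. Analytic perturbation of the Perron eigenvalue shows that $\log Z_q(z)-q\Lambda(z)$ is analytic and uniformly bounded on a complex neighborhood of $1/T(R)$.

Under $p_\theta=p^\theta/Z_q(\theta)$, the characteristic function of $S-q\alpha$ is therefore

$$e^{-i\tau q\alpha}\frac{Z_q(\theta-i\tau)}{Z_q(\theta)}=\exp\big(-q\Lambda''(\theta)\tau^2/2+O(q|\tau|^3+|\tau|)\big),\qquad|\tau|\le c.$$

By Esseen's smoothing inequality, its distribution function is within $O(q^{-1/2})$ of that of $\mathcal N(0,q\Lambda''(\theta))$, uniformly in $R'$. So, for a large constant $L$, every interval of length $L$ has probability at most $Cq^{-1/2}$. Each of $(-L,0]$ and $(0,L]$ has probability at least $cq^{-1/2}$.

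Now sum over such intervals in

$$|U|=Z_q(\theta)\,\mathbb E_\theta[e^{\theta S};S\le q\alpha],\qquad p(S>q\alpha+z)=Z_q(\theta)\,\mathbb E_\theta[e^{-(1-\theta)S};S>q\alpha+z].$$

The claims follow from $\Lambda(\theta)+\theta\alpha=R'$ and $\alpha-R'=E(R')$. The last identity holds because both sides vanish at $R'=h$ and have derivative $1/\theta-1$. ∎

## B Proof of Proposition 1

### B.1 Distance to a subspace

The following adapts the distance lemma of Tao and Vu (2006).

**Lemma 4.** *For every fixed orthogonal projection $Q$, with overwhelming probability,*

$$\big|\,\|Q\phi(x)\|-\sqrt{\operatorname{tr}Q\Sigma}\,\big|\le\sqrt\zeta.$$

*The probability bound does not depend on $Q$.*

*Proof.* We use Talagrand's inequality in the following form (Ledoux, 2001, Section 4.2). Let $F$ be a function of independent variables $\omega_b$. Suppose that for each $\omega$ there are weights $c_b\ge0$ with $\sum c_b^2\le D$ such that $F(\omega)\le F(\omega')+\sum_bc_b1[\omega_b\ne\omega_b']$ for all $\omega'$. Then $\mathbb P(|F-\operatorname{med}F|\ge z)\le4e^{-z^2/(4D)}$.

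Generate the chain from i.i.d. uniform variables, setting a pixel to 1 when its variable is below the conditional probability of 1. Let $w=\lceil\log^2d\rceil$. Define $[\tilde x]_j$ by running this recursion from a fixed state, using only the $w$ variables ending at $j$. The two runs coalesce after $r$ consecutive variables below the smallest transition probability. Hence $\tilde x=x$ with overwhelming probability.

Group the variables into consecutive blocks $\omega_b$ of length $w$. Each patch of $\tilde x$ depends on at most 6 blocks, and each block affects at most $3w$ patches. Let $F=\|Q\phi(\tilde x)\|$, and let $v=(v_k)_k$ be the unit vector in the direction of $Q\phi(\tilde x)$, or zero if $F=0$. The weights

$$c_b=2d^{-1/2}\sum_{k\text{ affected by }b}\|v_k\|$$

are admissible with $D=72w/d$.

So $\|Q\phi(x)\|$ is within $\sqrt\zeta/4$ of $\operatorname{med}F$ with overwhelming probability. Its range has length at most 2. Therefore its $L^2$ norm, which is $\sqrt{\operatorname{tr}Q\Sigma}$, is within $\sqrt\zeta/2$ of that median. ∎

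### B.2 Leave-one-out identities

Fix $m\in[m_0,N]$. Let $Q_{m,i}$ be the analogue of $Q_m$ with sample $i$ left out, and put $s_{m,i}=\operatorname{tr}(Q_{m,i}\Sigma)\ge s_m$. With overwhelming probability, for all $i\le m$,

$$\big|\,\|Q_{m,i}\phi_i\|-\sqrt{s_{m,i}}\,\big|\le\sqrt\zeta,\qquad\|Q_{m,i}\Sigma Q_{m,i}\|\le\zeta.\tag{4}$$

The first bound is Lemma 4. For the second, note that $Q_{m,i}$ annihilates the empirical mean of the other $m-1$ features. By the bounded differences inequality, that mean is within $\sqrt\zeta/2$ of $\mathbb E\phi$, except with probability $e^{-cm\zeta}$. Now use (2).

The difference $Q_{m,i}-Q_m$ is the projection onto the span of $Q_{m,i}\phi_i$. So (4) gives $s_{m,i}-s_m\le\zeta$, which for $i=m$ is the first claim of the proposition.

Let $\mathcal A_m$ be the event that (4) holds for all $i\le m$ and that $s_m\ge s_*$. It is symmetric in the first $m$ samples. On $\mathcal A_m$ their features are linearly independent, with dual basis

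$$\psi_i=\frac{Q_{m,i}\phi_i}{\|Q_{m,i}\phi_i\|^2}.$$

The interpolator is $\sum_iy_i\langle\psi_i,\phi(x)\rangle$. Thus $V_m=\sum_iW_{m,i}$, where

$$W_{m,i}=\psi_i^\top\Sigma\psi_i=\frac{s_{m,i}-s_m}{\|Q_{m,i}\phi_i\|^2}=(1+O(\eta))\log\frac{s_{m,i}}{s_m},\qquad W_{m,i}\le2\eta^2.\tag{5}$$

### B.3 Proofs of the four parts

**Part (i).** Put $X_m=W_{m,m}1_{\mathcal A_m}$ and $Y_m=V_m1_{\mathcal A_m}/m$. Let $\mathcal E_m$ be generated by the unordered first $m$ inputs together with all later inputs. These $\sigma$-fields decrease in $m$. The variable $X_m$ is $\mathcal E_{m-1}$-measurable, and exchangeability gives $\mathbb E[X_m\mid\mathcal E_m]=Y_m$.

For $z=\pm1/\eta$, the bound $0\le X_m\le2\eta^2$ gives $e^{zX_m}\le1+(z+2)X_m$. Conditioning successively in increasing order of $m$ yields

$$\mathbb E\exp\Big(\sum_{m_1<m\le m_2}\big(zX_m-(z+2)Y_m\big)\Big)\le1.$$

So, with overwhelming probability and for all $m_1,m_2$,

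$$\Big|\sum X_m-\sum Y_m\Big|\le2\eta\sum Y_m+\eta\log^2d.$$

If $s_{m_2}\ge s_*$ and (4) holds throughout, then every $\mathcal A_m$ with $m_0\le m\le m_2$ occurs. By (5), the sum $\sum X_m$ telescopes to $(1+O(\eta))\log(s_{m_1}/s_{m_2})$. This logarithm is at most $\log d$, which proves (i).

**Part (ii).** Let $\Pi$ project onto the top $j$ eigenvectors of $\Sigma$. By Lemma 4, we may assume that $\|(I-\Pi)\phi_i\|\le\sqrt{t_j}+\sqrt\zeta$ for all $i,j\le N$. On $\mathcal A_m$ we have $I-Q_m=\sum_i\phi_i\psi_i^\top$, and therefore

$$m-j\le\operatorname{tr}\big((I-\Pi)(I-Q_m)\big)=\sum_i\langle(I-\Pi)\phi_i,\psi_i\rangle\le m\,\frac{\sqrt{t_j/s_m}+\eta}{1-\eta}.\tag{6}$$

Rearranging proves (ii).

**Part (iii).** The event $\mathcal A_n$ is overwhelming, because $s_n\ge t_n\ge s_*$. The sequence $F_m=\|Q_m\Sigma Q_m\|_F^2$ is nonincreasing, and

$$\mathbb EF_{m-1}=\mathbb E\big[\phi_m^\top Q_{m-1}\Sigma Q_{m-1}\phi_m\big]=\mathbb E\big[\|Q_{m-1}\phi_m\|^2(s_{m-1}-s_m)\big].$$

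Sum over $\lfloor n/2\rfloor<m\le n$. The sum inside the last expectation is always at most 16. By (ii) and (4), it is at most $(1+\eta)^2\rho(\rho-1)t_n^2$ with overwhelming probability. Hence

$$\tfrac n2\,\mathbb EF_{n-1}\le(1+\eta)^2\rho(\rho-1)t_n^2+16e^{-c\log^2d}.$$

On $\mathcal A_n$ we have $\|Q_{n-1}\phi_n\|^2\ge(1-\eta)^2t_n$. By symmetry,

$$\mathbb E[V_n1_{\mathcal A_n}]=n\,\mathbb E[W_{n,n}1_{\mathcal A_n}]\le\frac{n\,\mathbb EF_{n-1}}{(1-\eta)^4t_n^2},$$

which proves (iii).

**Part (iv).** For $m=n$, the right side of (6) is at most $n/2$. Thus

$$\frac n2\le\sum_i\langle\Pi\phi_i,\psi_i\rangle\le\Big(\sum_i\|\Sigma^{-1/2}\Pi\phi_i\|^2\Big)^{1/2}V_n^{1/2},$$

where the inverse is taken on the range of $\Sigma$. The last sum has mean at most $nj$, and Markov's inequality finishes the proof. ∎

## C The spectrum of convolutional kernels on Markov sources

Let $G_\gamma(u,v)=e^{-\gamma\,\mathrm{Ham}(u,v)}$, where $\mathrm{Ham}$ is the Hamming distance. Then $G_\gamma=\mathbb E\,\chi_B\chi_B^\top$, where $B$ contains each index independently with probability $(1-e^{-\gamma})/2$. Its eigenvalue on $\chi_B$ is $(1+e^{-\gamma})^{q-|B|}(1-e^{-\gamma})^{|B|}$. Define

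$$\kappa^\circ=\int G_\gamma\,\mu(d\gamma),\qquad\mu(d\gamma)=q^{-\nu}\gamma^{-1-\nu}1[\gamma\ge2/q]\,d\gamma.$$

The measure $\mu$ has bounded mass. As a function of $t=\langle u,v\rangle/q$, the kernel $\kappa^\circ$ equals $2^{-\nu}\int_1^\infty e^{-s(1-t)}s^{-1-\nu}ds$. Its $j$-th Taylor coefficient is of order $(1+j)^{-1-\nu}$. Each power $t^j$ is a positive semidefinite kernel, so Assumption 1 gives

$$c\kappa^\circ\preceq\kappa\preceq C\kappa^\circ.\tag{7}$$

### C.1 Proof of Lemma 2

We show that each $\bar G_\gamma$ has nearly all of its trace on one exponential scale. For almost every $\gamma$, this scale differs from $d/n$.

**Equipartition.** Choose unit vectors $e_1,e_{-1}\in\mathbb R^2$ with inner product $e^{-\gamma}$. The matrix $\bar G_\gamma$ is the Gram matrix of the vectors $\sqrt{p(u)}\bigotimes_je_{u_j}$. It therefore has the same spectrum as

$$\varrho_q=\sum_up(u)\bigotimes_{j\le q}e_{u_j}e_{u_j}^\top.$$

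These matrices are the marginals of a translation-invariant state on a quantum spin chain. The state is mixing because the source is, and hence it is ergodic.

The quantum Shannon–McMillan theorem (Bjelaković et al., 2004, Theorem 2.1 and the remark after it) says the following for ergodic states. With $g(\gamma)=\lim-q^{-1}\operatorname{tr}\varrho_q\log\varrho_q$, and for every $\delta>0$,

$$\text{the eigenvalues of }\varrho_q\text{ outside }\big[e^{-q(g(\gamma)+\delta)},\,e^{-q(g(\gamma)-\delta)}\big]\text{ have sum }o(1).\tag{8}$$

**The equation $g(\gamma)=R$ has at most one solution.** We have $\bar G_\gamma\preceq(1+e^{-\gamma})^qP$, and the diagonal of $\bar G_\gamma$ is $p$. Operator monotonicity of the logarithm gives $g(\gamma)\ge h-\log(1+e^{-\gamma})$. In particular, $g(\gamma)>R$ for large $\gamma$.

Next, let $Z=\operatorname{diag}(\chi_B)$, with $B$ drawn as in the representation of $G_\tau$. The map $\Phi_\tau(X)=\mathbb E\,ZXZ$ is the entrywise product with $G_\tau$, so it sends $\bar G_\gamma$ to $\bar G_{\gamma+\tau}$. The resulting increase in von Neumann entropy equals

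$$\mathbb E\,\mathsf D\big(Z\bar G_\gamma Z\,\big\|\,\bar G_{\gamma+\tau}\big)\ge0,$$

where $\mathsf D$ is the quantum relative entropy. Completely positive trace-preserving maps do not increase $\mathsf D$ (Lindblad, 1975). Each $\Phi_{\tau'}$ is such a map, and it commutes with conjugation by $Z$.

Therefore $g(\gamma+\tau)-g(\gamma)$ is nonnegative and nonincreasing in $\gamma$. If $g(\gamma)=g(\gamma+\tau)=R$ with $\tau>0$, then $g(\gamma+j\tau)=R$ for all $j\in\mathbb N$. This contradicts $g>R$ for large arguments.

**Splitting the kernel.** We split each component into a high, a middle and a low part. Fix $\gamma_0\in(0,1/2)$ with binary entropy less than $R/2$.

For $\gamma\le\gamma_0$, split $\mathbb E\,\chi_B\chi_B^\top$ according to whether $|B|\le\gamma_0q$. The small sets form the high part, whose range lies in one common space of dimension at most $e^{qR/2}$. The remaining sets have probability at most $e^{-cq}$ and form the middle part.

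For $\gamma>\gamma_0$, round $e^{-\gamma}$ down to a multiple $e^{-\gamma'}$ of $q^{-2}$, with $G_\infty=I$. The eigenvalue formula gives $\frac12G_\gamma\preceq G_{\gamma'}\preceq2G_\gamma$. So the ordered eigenvalues of $\bar G_\gamma$ and $\bar G_{\gamma'}$ agree within a factor of 2, and (8) holds for $\bar G_{\gamma'}$ as well.

Split the spectrum of $\bar G_{\gamma'}$ at $q^3d/n$ and $q^{-3}d/n$. Both cutoffs are $e^{-q(R+o(1))}$.

- The high part has rank at most $q^{-3}n/d$, and there are at most $q^2+1$ values of $\gamma'$.
- The trace of the middle part tends to 0 for all but at most one $\gamma$.
- The trace of the low part tends to 1 for every sufficiently large $\gamma$.

On $(\gamma_0,\infty)$, the measure $q^\nu\mu$ is finite and does not depend on $q$. Integrate, and use dominated convergence and (7). We obtain positive semidefinite matrices whose sum $G^{\rm hi}+G^{\rm mid}+G^{\rm lo}$ is within constant factors of $\kappa$ in the semidefinite order, and which satisfy

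$$\operatorname{rank}G^{\rm hi}=o(n/d),\quad\operatorname{tr}\bar G^{\rm mid}=o(q^{-\nu}),\quad\operatorname{tr}\bar G^{\rm lo}\ge cq^{-\nu},\quad\|\bar G^{\rm lo}\|\le Cq^{-\nu-3}d/n.$$

By (3), $\lambda_1(G^{\rm lo})+n\lambda_2(G^{\rm lo})=o(q^{-\nu})$. The low part alone therefore gives $t_n\ge cq^{-\nu}$.

The operator of the high part has rank $o(n)$. By Weyl's inequality and (3),

$$\lambda_{\lceil\delta n\rceil}\le C\big(\lambda_{\lfloor\delta n/2\rfloor}(G^{\rm mid})+\lambda_2(G^{\rm lo})\big)=o(q^{-\nu}/n).$$

Hence $t_{\lceil\delta n\rceil}-t_n\le n\lambda_{\lceil\delta n\rceil}=o(t_n)$. ∎

### C.2 Proof of Lemma 3

By (7), we may take $\kappa=\kappa^\circ$. Put $\xi=(q\log q)^{-\nu}$. Changing $R'$ by $O(1/q)$ changes $\varepsilon(R')$ by at most a constant factor.

**Lower bound.** For $\gamma\ge\log q$, we have $G_\gamma\succeq(1-1/q)^qI$. Hence $\kappa\succeq c\xi I$.

For a word $v$ of length $q-1$, let $\pi(v)$ be the probability that $v$ is followed by 1, and define

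$$b_v(u)=1[(u_1,\dots,u_{q-1})=v]\,\big(1[u_q=1]-\pi(v)\big).$$

These vectors have disjoint supports and norm at most 1, so $I\succeq\sum_vb_vb_v^\top$.

The functions $b_v(x_{(k)})$ with $k\le d-q+1$ are orthogonal. For equal $k$ their supports are disjoint, and for different $k$ they are martingale differences. Each has squared norm at least $cp(v)$. The spectrum of $\Sigma$ therefore dominates the list in which each number $c\xi p(v)/d$ appears $d-q+1\ge d/2$ times.

Deleting the $m$ largest entries affects at most $\lceil2m/d\rceil$ words $v$. So $t_m\ge c\xi\,p(W^c)$ for some set $W$ of at most $5m/d$ patches. By Lemma 1, $|U(R_m+C/q)|\ge5m/d$ for large $C$. As this set consists of the most likely patches, $t_m\ge c\xi\varepsilon(R_m)$.

**Upper bound.** Take $U=U(R_m-C/q)$ with $C$ so large that $d|U|\le m$, and let $\alpha$ be the corresponding level. Using $\operatorname{span}\varphi(U)$ at each position gives

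$$t_m\le C\sum_{u\notin U}p(u)\operatorname{dist}^2\big(\varphi(u),\operatorname{span}\varphi(U)\big).\tag{9}$$

Fix $u\notin U$ with $z=S(u)-q\alpha\le q^{1/4}$. We first find many disjoint small changes that move $u$ into $U$.

There is a constant $\delta_0>0$ with $\alpha\ge h+\delta_0$. For a large constant $L$, some word $v$ of length $L$ has $S(v)\le L(h+\delta_0/4)$. Cut $u$ into blocks of length $L$ and a remainder. Call a block *heavy* if its value of $S$ is at least $L(h+\delta_0/2)$. If there are $N_h$ heavy blocks, then Appendix A.1 gives

$$q(h+\delta_0)<S(u)\le q(h+\delta_0/2)+C_0L(N_h+1)+C_0q/L.$$

So $N_h\ge cq$. Replacing a heavy block by $v$ lowers $S$ by at least $L\delta_0/4-4C_0\ge1$, whatever the other blocks contain.

Form $b=\lceil\sqrt q\rceil$ disjoint groups of $\lceil z\rceil$ heavy blocks each. For $A\subseteq\{1,\dots,b\}$, let $u^A$ be the word obtained by making the replacement in all groups in $A$. Then $u^A\in U$ whenever $A\ne\emptyset$. Group $i$ changes $J_i\le J:=L\lceil z\rceil$ pixels.

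The squared distance in (9) is consequently at most

$$\Big\|\sum_A(-b^{-1/2})^{|A|}\varphi(u^A)\Big\|^2=\int\prod_{i\le b}\Big(1+\frac1b-\frac{2e^{-\gamma J_i}}{\sqrt b}\Big)\mu(d\gamma)\le\int\exp\big(1-2\sqrt b\,e^{-\gamma J}\big)\mu(d\gamma).$$

Split the last integral at $\gamma=(\log b)/(4J)$. The lower range contributes at most $Ce^{-2b^{1/4}}$. The upper range contributes at most $Cq^{-\nu}(J/\log b)^\nu$. So the squared distance is at most $C\xi\lceil z\rceil^\nu$.

For $z>q^{1/4}$, we bound it by a constant. Inserting both bounds in (9) and using Lemma 1,

$$t_m\le C\varepsilon(R_m)\Big(\xi\sum_{j\ge1}j^\nu e^{-cj}+e^{-cq^{1/4}}\Big)\le C\xi\,\varepsilon(R_m).\qquad∎$$
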